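# Strong Coordination of Symmetric Binary Actions over Nearly Noiseless Channels: How Much Does Separation Lose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes with unlimited local randomness and no common randomness must produce actions that follow a fixed doubly symmetric binary source. Over a noiseless binary channel, the number of channel uses they need per action is Wyner's common information. We study how many extra uses a small amount of channel noise costs. On the erasure channel, separation pays order $\epsilon$, whereas the optimal cost is $\epsilon^2$ up to logarithmic factors. On the binary-input Gaussian channel with large signal-to-noise ratio $s$, separation pays $e^{-s/2}$ and the optimal cost is $e^{-s}$, both up to powers of $s$. Joint coding therefore gains asymptotically 3 dB, and no scheme gains more. On the binary symmetric channel, joint coding reduces the cost by a constant factor, and we prove that it cannot change the order.

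## I. Introduction

In strong coordination, two nodes must generate action sequences whose joint law is close in total variation to a prescribed i.i.d. law [3]. With a noiseless link and no common randomness, the least communication rate is Wyner's common information of the target [4], [5]. A noisy link can be made noiseless by a channel code. The noise removed in this way might instead have served as part of the noise that the target prescribes.

Obead, Kliewer and Vellambi [1] compared a joint scheme with a separation-based one. Their example is a doubly symmetric binary source (DSBS) over a binary symmetric channel (BSC), and they found an advantage for the joint scheme at high capacity. The capacity region is given in [2] for deterministic channels and for deterministic targets. Haddadpour et al. [6] proved a closely related hybrid-coding inner bound. They also proved an outer bound, which includes a comparison of the Wyner common informations of the target and the channel. These works do not determine how large the advantage can be at high capacity.

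We answer this question, to the precision shown below, for every fixed DSBS with crossover probability $p\in(0,1/2)$. We assume no common randomness and unlimited local randomness. The *excess* is the number of channel uses per action beyond the noiseless optimum. For weak enough noise we prove the following bounds, where $h$ is the binary entropy and constants depending on $p$ are omitted.

| Channel | Excess of separation | Lower bound, all schemes | Achievable |
|---|---|---|---|
| Erasure channel BEC$(\epsilon)$ | $\epsilon$ | $\epsilon^2/\ln(1/\epsilon)$ | $\epsilon^2\ln^5(1/\epsilon)$ |
| Binary-input Gaussian, SNR $s$ | $e^{-s/2+o(s)}$ | $s^{-2}e^{-s}$ | $s^8e^{-s}$ |
| BSC$(p_o)$ | $h(p_o)$ | $h(p_o)$ | $h(p_o)$ |

On the BSC, our scheme asymptotically multiplies the excess of separation by at most an explicit constant $\gamma(p)<1$. We do not determine the best constant there, or the exact logarithmic factors in the other two rows.

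On the BEC, the inner bounds of [1], [2], [6], applied to super-letters of any fixed size, do not improve the first-order term of separation (Section VI-D). The common-information comparison of [6] forces no excess on the BEC, and an excess of order at most $p_o$ on the BSC.

Our scheme sends almost all of the coordination message without protection. A sparse generator matrix confines the effect of each channel error to a few actions, and the receiver shapes its own noise so that these effects are absorbed. Capacity-achieving sparse generator matrices appear in [7], [8], and the conflict between sparsity and reliability is studied in [8]. Our code analysis uses Gallager's ensemble method [9] and expansion as in Spielman's error-reduction codes [10]. The lower bounds assume no structure in the scheme. They use an inequality of Maurey [11] and the less-noisy comparison of Körner and Marton [12].

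Sections II and III fix the notation and the model. Section IV presents the scheme, Section V proves the lower bounds, and Section VI evaluates both for the three channels.

## II. Notation

Logarithms are natural. Vectors carry no length superscript. Binary vectors are added modulo 2, and $|v|$ is the Hamming weight. We write $\mathrm{Ber}(t)^n$ for the i.i.d. Bernoulli law and $\mathbb D$ for the Kullback–Leibler divergence. "With high probability" means with probability tending to one with the block length.

The target $Q$ has uniform binary marginals that disagree with probability $p\in(0,1/2)$. Put
$$r=\sqrt{1-2p},\qquad a=\frac{1-r}2,\qquad z=4a(1-a)=2p,\qquad \theta=\frac12\ln\frac{1-a}a=\operatorname{artanh}r .$$
Wyner's common information of $Q$ is $C=\ln2+h(p)-2h(a)$ [5]. Let $\lambda_0=C/\ln2\in(0,1)$. We also use
$$\alpha=2r\theta=\sum_{k\ge1}\frac{2r^{2k}}{2k-1},\qquad \beta=\ln\frac1z=\sum_{k\ge1}\frac{r^{2k}}k,\qquad \gamma=\frac\alpha\beta-1 .$$
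Comparing the two series gives $\beta<\alpha<2\beta$, so $0<\gamma<1$. The letters $c$ and $K$ denote positive constants that depend only on $p$ and may change from line to line.

## III. Problem Definition

Node $X$ observes a uniform $X\in\{0,1\}^n$ and sends $A\in\{0,1\}^m$ over $m$ uses of a memoryless channel $W$. Node $Y$ receives $B$ and produces $Y\in\{0,1\}^n$. Each node may randomize privately. This is the model of [1] with $R_o=0$, with $\rho_1,\rho_2$ unconstrained, and with the ratio $m/n$ left free as in [1, Sec. V].

A ratio $\lambda$ is *achievable* if some sequence of schemes satisfies $n\to\infty$, $m/n\to\lambda$ and $\|P_{XY}-Q^{\otimes n}\|_{TV}\to0$. Let $\lambda(W)$ be the infimum of the achievable ratios. The excess is
$$\Delta(W)=\lambda(W)-\lambda_0 .$$

Let $\mathsf C_W$ be the capacity of $W$. Separation needs the ratio $C/\mathsf C_W$. Extracting randomness from the channel, as in [1], does not change this, because it saves only local randomness. Hence
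$$\Delta_{\rm sep}(W)=\lambda_0\,\frac{\ln2-\mathsf C_W}{\mathsf C_W}. \tag{1}$$

## IV. Joint Coding with a Sparse Generator Matrix

As in [1], we begin with an allied problem, in which the actions of Node $X$ are generated rather than observed. An *allied block* consists of a random pair $(A,X)\in\{0,1\}^m\times\{0,1\}^n$, the channel output $B$, and a word $Y\in\{0,1\}^n$ computed from $B$ and local randomness.

### A. Resolvability constraint

An allied block need not be close to the target in total variation. Two moment conditions suffice, provided that we pay for its missing entropy.

**Lemma 1 (Resolvability).** In an allied block, let $S=|X+Y|$. Suppose that Node $Y$ can compute an estimate $\hat S$ with $\mathbb E\hat S=\mathbb ES=np$ and $\mathbb E(S-\hat S)^2<np(1-p)$. Then
$$\lambda(W)\le\frac mn+\frac{\ln2+h(p)-H(X,Y)/n}{\mathsf C_W}.$$

*Proof.* Take $L\to\infty$ independent copies of the block. Append $L'=\lceil L^{2/3}\rceil$ uniform actions of Node $X$, which are given to Node $Y$, and put $n'=nL+L'$. Let $\Xi$ be an independent standard normal variable, and let $\sigma^2=np(1-p)-\mathbb E(S-\hat S)^2$. Node $Y$ copies the appended actions and flips the first
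$$\Big\lfloor n'p-\sum_{l=1}^L\hat S_l+\sigma\sqrt L\,\Xi\Big\rfloor$$
of them. This number is $L'p+O_P(\sqrt L)$, so it lies in $[0,L']$ with high probability. If it does not, nothing is flipped.

Outside that exceptional event, the total distance between the two action sequences is
$$\Big\lfloor n'p+\sqrt L\Big(L^{-1/2}\sum_l(S_l-\hat S_l)+\sigma\Xi\Big)\Big\rfloor .$$
By the central limit theorem, the density of the inner bracket converges pointwise to that of $\mathcal N(0,np(1-p))$. Scheffé's lemma and the local de Moivre–Laplace theorem then show that the total distance is within $o(1)$ of $\mathrm{Bin}(n',p)$ in total variation.

Let $P$ be the law of the pair of length $n'$. Let $\bar P$ be its law after one uniformly random isometry of the cube is applied to both words. Isometries act transitively on the pairs at a given distance, so $\|\bar P-Q^{\otimes n'}\|_{TV}\to0$. Under $P$, with high probability,
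$$\ln P(x,y)\le-LH(X,Y)+o(L),\qquad \ln\bar P(x,y)\ge-n'(\ln2+h(p))-o(L).$$
The second bound holds because the realized distance is $n'p+o(L)$ and has probability at least $n'^{-2}$.

The soft-covering lemma [4, Cor. VII.2] states that $M$ independent codewords give an expected total variation of at most $\mathbb P[\imath>\tau]+\frac12\sqrt{e^\tau/M}$ for every $\tau$, where $\imath$ is the information density. Apply it with isometries as codewords. For any $R>n(\ln2+h(p))-H(X,Y)$, a uniform choice among $\lceil e^{LR}\rceil$ fixed isometries then yields a law within $o(1)$ of $Q^{\otimes n'}$.

It remains to invert Node $X$. Given its actions, it samples the index of the isometry, the appended bits and the $L$ channel inputs from their conditional law. It sends the channel inputs directly. It sends the index and the appended bits by a channel code with vanishing maximal error probability. The allied marginal of its actions is within $o(1)$ of uniform, so the joint law changes by $o(1)$. Counting the channel uses gives the claim. ∎

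### B. Decodability constraint

We next construct a sparse code whose information word is almost determined by the two action sequences together.

**Lemma 2 (Codebook).** There is $c_1=c_1(p)\in(0,1]$ with the following property. For every sufficiently large even $d$ and every $\eta\in(0,d^{-3}]$, there are binary $m\times n$ matrices $G$, with $n\to\infty$ and $m\ln2=n(C-\eta)+o(n)$, such that:

(a) Every row has weight $d$ and intersects fewer than $d^2$ other rows. Any two rows intersect in at most one position.

(b) $|tG|\ge(d-8)|t|$ whenever $|t|\le4m/d^3$.

(c) For independent $N_1,N_2\sim\mathrm{Ber}(a)^n$, with high probability every $t$ with $|t|\ge m/d^3$ satisfies
$$|N_1+tG|+|N_2+tG|>|N_1|+|N_2|+c_1\eta n. \tag{2}$$

*Proof.* Take $n$ even and $m=\lfloor n(C-\eta)/\ln2\rfloor$. Let $k$ be the largest odd integer not exceeding $md/n$. For large $d$ we have $\lambda_0d/2\le k\le d-2$. Give each row $d$ sockets and give column $i$ a number $k_i\in\{k,k+2\}$ of sockets, with $\sum_i k_i=md$. Match the sockets uniformly at random, and let $G$ record the edge counts modulo 2. Write $|t|=w=\omega m$.

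We prove (b) for $\omega\le5d^{-3}$. Expose the $dw$ edges leaving the support of $t$ one at a time. Each enters a previously visited column with probability at most $2d\omega$. If fewer than $4w$ do so, then $|tG|\ge(d-8)w$. The failure probability at weight $w$ is therefore at most
$$\binom mw\binom{dw}{4w}(2d\omega)^{4w}\le(Kd^8\omega^3)^w .$$
This is at most $2^{-w}$ for large $d$, and it tends to zero for each fixed $w$. Its sum over $w\ge1$ thus tends to zero.

We prove (c) for $\omega\ge d^{-3}/2$. The column sockets matched to the support of $t$ form a uniform subset of density $\omega$. At the cost of a factor $md+1$ in all probabilities, we may instead select each socket independently with probability $\omega$. The bits of $tG$ are then independent. Since the $k_i$ are odd, their means satisfy
$$\tfrac12\big(1-(1-2\omega)^{k_i}\big)\ge\tfrac14\min(k\omega,1).$$
Fix $\omega_0\in(0,1/2)$ with $h(\omega_0)\le(1-z)/8$.

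*Case 1: $\omega\notin[\omega_0,1-\omega_0]$.* Given $G$, the Chernoff bound shows that $t$ violates (2) with probability at most $e^{\theta\eta n}z^{|tG|}$. The exponential rate of the expected number of violations is therefore at most
$$h(\omega)+\theta\eta-\tfrac14(1-z)\min(k\omega,1).$$
We have $h(\omega)\le\frac18(1-z)\min(k\omega,1)$ for large $d$. For $k\omega\ge1$ this follows from the choice of $\omega_0$, and otherwise from $h(\omega)\le\omega\ln(2ed^3)$. The rate is thus at most $\theta d^{-3}-cd^{-2}<0$.

*Case 2: $\omega\in[\omega_0,1-\omega_0]$.* Every value of $tG$ has probability at most $2^{-n}\exp(n|1-2\omega|^k)$. With high probability, $N_1$ and $N_2$ differ in $np+o(n)$ positions and both equal one in $na^2+o(n)$ positions. Positions where they differ do not affect (2). So the number of violating values of $tG$ has exponential rate at most
$$p\ln2+(1-p)\,h\Big(\frac{a^2+c_1\eta/2}{1-p}\Big)\le\ln2-C+Kc_1\eta .$$
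Now use $h(\omega)\le\ln2-(1-2\omega)^2/2$, and $(1-2\omega_0)^{k-2}\le m/(2n)$ for large $d$. The rate of the expected number of violations is at most
$$\frac mn\,h(\omega)+|1-2\omega|^k-C+Kc_1\eta\le-\eta+Kc_1\eta ,$$
which is negative for small $c_1$.

Finally, for fixed $d$ the expected number of double edges and 4-cycles is bounded as $n\to\infty$. Deleting the $o(n)$ rows involved gives (a) and preserves (b) and (c). ∎

**Lemma 3 (Decodability).** Take $G$ from Lemma 2. Let $A$ be uniform, and let $E\sim\mathrm{Ber}(\pi)^m$, $N_1\sim\mathrm{Ber}(a_1)^n$ and $N_2\sim\mathrm{Ber}(a)^n$, all independent. Assume that $a_1\le a$ and $a-a_1+d\pi\le c_1\eta/4$. Then $X=AG+N_1$ and $Y=(A+E)G+N_2$ satisfy
$$\frac1nH(X,Y)\ge C-\eta+h(a_1)+h(a)+\frac mn\,h(\pi)-K\big(z^d+\sqrt{\pi z^d}\big)-o(1).$$

*Proof.* Since $H(X,Y)=H(A,E)+H(N_1,N_2)-H(A,E|X,Y)$, it suffices to bound the last term.

The noise pair $(N_1,EG+N_2)$ can be coupled to a pair as in (c), so that with high probability they differ in at most $c_1\eta n/2$ positions. By (2), the minimum-distance estimate $\tilde A$ of $A$ from $(X,Y)$ then satisfies $|\tilde A+A|<m/d^3$ with high probability. So $(A,E)$ lies with high probability in the list
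$$\mathcal L(X,Y)=\{(b,e):\ |b+\tilde A|\le m/d^3,\ |e|\le m/d^3\}.$$
Condition on this event. Shannon entropy is at most the Rényi entropy of order $1/2$, so Jensen's inequality gives
$$H(A,E|X,Y)\le o(n)+\ln\sum_{x,y}\ \sum_{v,v'\in\mathcal L(x,y)}\sqrt{P(v,x,y)P(v',x,y)} .$$
For $v=(b,e)$ and $v'=(b',e')$, put $t=b+b'$ and $t'=t+e+e'$. Both have weight at most $4m/d^3$, so (b) applies to them. With $\zeta=z^{(d-8)/2}$, the sum is at most
$$\sum_{|t|,|t'|\le4m/d^3}(2\sqrt\pi)^{|t+t'|}\,z^{(|tG|+|t'G|)/2}\le(1+4\sqrt\pi\,\zeta+\zeta^2)^m .$$
Taking logarithms completes the proof. ∎

### C. Noise shaping at Node $Y$

Let $W$ be a binary-input symmetric channel. Its output provides a hard decision, with ties broken by a fair coin, and the error probability $\Pi\in[0,1/2]$ of that decision. The pair consisting of $\Pi$ and the error indicator is independent of the input.

We compare $W$ with $d$ repeated uses of a BSC$(a)$. A pattern $R\in\{0,1\}^d$ has *level* $\ell(R)=\big||R|-d/2\big|$, and it is *heavy* if $|R|>d/2$. Put $\pi_x=1/(1+e^{4\theta x})$. For $R\sim\mathrm{Ber}(a)^d$, let $\Pi_d=\pi_{\ell(R)}$ and define
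$$\mathrm{def}_d(W)=\int_0^{1/2}\big(\mathbb P[\Pi>t]-\mathbb P[\Pi_d>t]\big)^+dt .$$
Under the quantile coupling of $\Pi$ and $\Pi_d$, this equals $\mathbb E(\Pi-\Pi_d)^+$.

Let $q=z^{d/2}/\sqrt d$. For integers $|x|\le d/2$,
$$\mathbb P\big[|R|=\tfrac d2-x\big]=\binom d{d/2-x}2^{-d}z^{d/2}e^{2\theta x}\le qe^{2\theta x}. \tag{3}$$
Write $q_x=\mathbb P[\ell(R)\le x]$. Summing (3) gives $q_x\le Kqe^{2\theta x}$ and
$$\mathbb P[R\text{ heavy}]\le\mathbb E\Pi_d\le Kq,\qquad \pi_xq_x(q_x+q)\le Kq^2. \tag{4}$$

**Lemma 4 (Noise shaping).** Let $G$ be as in Lemma 2, and suppose that $\mathrm{def}_d(W)\le z^d$. Then Node $Y$ can produce $Y=AG+N$, with $N=N^0+EG$, such that:

i) There is $N'\sim\mathrm{Ber}(a)^n$ with $(N,N')$ independent of $A$ and $\mathbb E|N+N'|\le Kd^3z^dn$.

ii) There is a variable $\Sigma$, known to Node $Y$ and determining $N^0$, given which the bits $E_j$ are independent. Moreover $\mathbb P[E_j=1]\le Kq$.

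*Proof.* For a word $V$, let $V[j]$ be its restriction to the support of row $G_j$. Let $V\sim\mathrm{Ber}(a)^n$ and $j\ne j'$. Suppose that the event $\mathcal F$ depends only on $V[j]$, and that $\mathcal F'$ depends only on $V[j']$ and independent randomness. The two restrictions share at most one bit, and conditioning on that bit gives
$$\mathbb P[\mathcal F\cap\mathcal F']\le\mathbb P[\mathcal F]\,\mathbb P[\mathcal F']/a. \tag{5}$$

Node $Y$ proceeds in three steps.

1. Independently for each $j$, it draws $R_j\sim\mathrm{Ber}(a)^d$ so that $\pi_{\ell(R_j)}$ is quantile-coupled with $\Pi_j$. It records $x_j=\ell(R_j)$. If $\Pi_j<\pi_{x_j}$, it randomly flips its hard decision so as to raise the error probability to $\pi_{x_j}$. Call the resulting word $\hat A$, and let $E=A+\hat A$.
2. It draws an independent $V\sim\mathrm{Ber}(a)^n$. For $x=d/2,\dots,1,0$, and within each such round for $j=1,\dots,m$, it performs *move $(x,j)$*: exchange the contents of $V[j]$ and $R_j$ if $\min\{\ell(V[j]),\ell(R_j)\}=x$.
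3. Let $V^0$ be the final value of $V$, and let $O_j$ indicate that $V^0[j]$ is heavy. It sets $N^0=V^0+OG$ and outputs $Y=\hat AG+N^0$.

Let $\Sigma$ consist of the $\Pi_j$ and the initial values of $V$ and the $R_j$. Given $\Sigma$, the $E_j$ are independent with means $\max(\Pi_j,\pi_{x_j})$. Together with (4), this proves ii). We may write $E_j=\mathbb 1[\xi_j\le\max(\Pi_j,\pi_{x_j})]$, where the $\xi_j$ are i.i.d. uniform on $[0,1]$ and independent of $(\Sigma,A)$.

*Effect of the exchanges.* Each move is an involution that preserves the total weight of $(V,R_1,\dots,R_m)$. So this collection consists of i.i.d. $\mathrm{Ber}(a)$ bits before and after every move.

Suppose that $x_j=x$. Then $R_j$ is untouched before move $(x,j)$. That move fails to exchange only if $\ell(V[j])<x=\ell(R_j)$ at that time, an event of probability at most $q_x^2$. If it does exchange, then $\ell(V[j])=x$ afterwards.

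Consider the first later move $(x',j')$ that changes $V[j]$, if there is one. Then $x'\le x$, and row $j'$ equals or intersects row $j$. Just before this move, $\ell(V[j])=x$ and one of $V[j'],R_{j'}$ has level $x'$. If $j'=j$, then $x'<x$ and it must be $R_j$. By (5), this configuration has probability at most $Kq_x\mathbb P[\ell(R)=x']$. Summing over $x'$ and $j'$ gives
$$\mathbb P\big[x_j=x,\ \ell(V^0[j])\ne x\big]\le Kd^2q_x^2. \tag{6}$$

*The comparison word.* For $j=1,\dots,m$, let $x'_j=\ell(V^{j-1}[j])$, let $O'_j$ indicate that $V^{j-1}[j]$ is heavy, and set
$$E'_j=\mathbb 1[\xi_j\le\pi_{x'_j}],\qquad V^j=V^{j-1}+(O'_j+E'_j)G_j .$$
This update resamples the word within the pair $\{V^{j-1},V^{j-1}+G_j\}$ according to $\mathrm{Ber}(a)^n$. Indeed, the heavy member of a pair at level $x>0$ has conditional probability $\pi_x$, and $\pi_0=1/2$. Hence every $V^j$ has law $\mathrm{Ber}(a)^n$. Put $N'=V^m$, so that
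$$N+N'=(O+O'+E+E')G .$$

By (4), each update changes the word with probability at most $Kq$. Apply (5) to the first update that changes the restriction to row $j$. For every set $\mathcal F$ of patterns, this gives
$$\mathbb P\big[V^0[j]\in\mathcal F,\ V^{j-1}[j]\ne V^0[j]\big]\le Kd^2q\,\mathbb P[R\in\mathcal F]. \tag{7}$$

The bits $O_j$ and $O'_j$ have the same law. So (4) and (7) give
$$\mathbb P[O_j\ne O'_j]=2\,\mathbb P[O_j=1,O'_j=0]\le Kd^2q^2 .$$
The levels $x_j$ and $x'_j$ also have the same law. So (4), (6) and (7) give
$$\mathbb E|\pi_{x_j}-\pi_{x'_j}|\le2\sum_x\pi_x\,\mathbb P[x_j=x\ne x'_j]\le Kd^2\sum_x\pi_xq_x(q_x+q)\le Kd^3q^2 .$$
Since $\xi_j$ is independent of $(\Sigma,x'_j)$, it follows that $\mathbb P[E_j\ne E'_j]\le z^d+Kd^3q^2\le Kd^2z^d$. Every row has weight $d$, which proves i). ∎

### D. Achievable ratios

The four lemmas combine as follows.

**Theorem 1.**

i) For every sufficiently large even $d$, every binary-input symmetric channel with $\mathrm{def}_d(W)\le z^d$ satisfies
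$$\Delta(W)\le Kd^4z^d .$$

ii) For every sufficiently small $p_o>0$,
$$\Delta(\mathrm{BSC}(p_o))\le\gamma\lambda_0\,\frac{h(p_o)}{\ln2}+Kp_o .$$

*Proof.* i) Take $G$ from Lemma 2, a uniform $A$, and $Y=AG+N$ from Lemma 4. Let $\bar a=\mathbb E|N|/n$, and define $a_1$ by $(1-2a_1)(1-2\bar a)=r^2$. Then $|a_1-a|\le Kd^3z^d$. Put $X=AG+N_1$ with an independent $N_1\sim\mathrm{Ber}(a_1)^n$. The distance $S=|N_1+N^0+EG|$ has mean $np$.

Let $\hat S=\mathbb E[S|\Sigma]$. The Efron–Stein inequality gives
$$\mathbb E(S-\hat S)^2\le na_1(1-a_1)+d^2\sum_j\mathbb P[E_j=1]<np(1-p) \tag{8}$$
for large $d$, because $a(1-a)=p/2<p(1-p)$.

The pair $(X,Y)$ can be coupled to the pair of Lemma 3 with $\pi=0$ and both noise parameters equal to $a$, so that they differ in at most $Kd^3z^dn$ positions on average. Their entropies then differ by at most $2nh(Kd^3z^d)$. Therefore
$$\ln2+h(p)-H(X,Y)/n\le\eta+Kd^4z^d+o(1).$$
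Also $\mathsf C_W\ge\ln2-h(\mathbb E\Pi)\ge1/2$ for large $d$. Apply Lemma 1, let $n\to\infty$, and then let $\eta\to0$.

ii) Let $d$ be the least even integer with $z^d\le p_o$, so that $d\le\beta^{-1}\ln(1/p_o)+2$. Take $G$ from Lemma 2 with $\eta=\sqrt{p_o}$. Put $X=AG+N_1$ and $Y=BG+N_2$ as in Lemma 3, where $B=A+E$ and $\pi=p_o$.

Let $\tau=\mathbb E|EG|/n\le(m/n)dp_o$, and choose $1-2a_1=r/(1-2\tau)$. Then $\mathbb ES=np$, and (8) holds with $\Sigma=N_2$. Since $a_1=a-r\tau+O(\tau^2)$ and $h'(a)=2\theta$, we have $h(a_1)\ge h(a)-\alpha\tau-K\tau^2$.

For small $p_o$ the hypotheses of Lemma 3 hold. For large $n$ it gives
$$\ln2+h(p)-\frac{H(X,Y)}n\le\eta+\frac mn\big(\alpha dp_o-h(p_o)\big)+Kp_o\le\eta+\gamma\lambda_0h(p_o)+Kp_o .$$
By Lemma 1,
$$\lambda(W)\le\frac{C-\eta}{\ln2}+\frac{\eta+\gamma\lambda_0h(p_o)+Kp_o}{\ln2-h(p_o)} .$$
The claim follows because $\eta h(p_o)+h(p_o)^2=o(p_o)$. ∎

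## V. Lower Bounds for Arbitrary Schemes

In this section actions take values in $\{\pm1\}$. For $u\in\{\pm1\}^n$, let
$$P_u(x)=\frac{e^{\theta\langle u,x\rangle}}{(2\cosh\theta)^n},$$
which is the law of $u$ after passing through a BSC$(a)$.

Fix a sequence of schemes achieving a ratio $\lambda$, and fix any positive $\delta>\lambda\ln2-C$. All statements below hold for sufficiently large $n$. A lower bound valid for every such $\delta$ and $\lambda$ is a lower bound on $\Delta(W)\ln2$.

We use the Gibbs formula
$$\ln\sum_ke^{b_k}=\max_\varrho\Big\{H(\varrho)+\sum_k\varrho_kb_k\Big\}, \tag{9}$$
where the maximum is over pmfs $\varrho$.

### A. Stability of Wyner's optimum

**Lemma 5 (Stability).** Let $V\in\{0,1\}^m$ be such that $X-V-Y$ is a Markov chain. Then $\lambda\ge\lambda_0$ and
$$H(V)\ge m\ln2-\delta n,\qquad H(V|X,Y)\le\delta n. \tag{10}$$
There is a map $u:\{0,1\}^m\to\{\pm1\}^n$ such that $U=u(V)$ satisfies
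$$\mathbb E\big[\mathbb D(P_{X|V}\|P_U)+\mathbb D(P_{Y|V}\|P_U)\big]\le K\delta n. \tag{11}$$
Furthermore, every fixed list of $2^m$ words $w_k\in\{\pm1\}^n$ satisfies
$$\mathbb E\ln\sum_ke^{\theta\langle w_k-U,\,X+Y\rangle}\le K\delta n. \tag{12}$$

*Proof.* Let $g(\xi)=h(\frac{1-\xi}2)$ and $f(\xi)=g(\xi)+\frac\theta{2r}\xi^2$. Since $f'(\xi)=\theta\xi/r-\operatorname{artanh}\xi$, the only maximizers of $f$ are $\pm r$, and $f''(\pm r)<0$. Define
$$F(\xi,\zeta)=g(\xi)+g(\zeta)+\frac\theta r\,\xi\zeta=f(\xi)+f(\zeta)-\frac\theta{2r}(\xi-\zeta)^2 .$$
Its only maximizers on $[-1,1]^2$ are $\pm(r,r)$, and its Hessian there is negative definite. By compactness,
$$F(r,r)-F(\xi,\zeta)\ge c\min_{u=\pm1}\big[(\xi-ru)^2+(\zeta-ru)^2\big]. \tag{13}$$

Put $\xi_i=\mathbb E[X_i|V]$ and $\zeta_i=\mathbb E[Y_i|V]$, and let $U_i$ attain the minimum in (13). Let
$$\Theta=\sum_i\big[H(X_i|V)+H(Y_i|V)\big]-H(X,Y|V)\ge0 .$$
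Coordination implies $H(X,Y)=n(\ln2+h(p))+o(n)$ and $\sum_i\mathbb E\xi_i\zeta_i=nr^2+o(n)$. Hence
$$I(X,Y;V)=nC+\Theta+\sum_i\mathbb E\big[F(r,r)-F(\xi_i,\zeta_i)\big]+o(n). \tag{14}$$
Since $I(X,Y;V)\le H(V)\le m\ln2$, we obtain $\lambda\ge\lambda_0$ and (10). The two nonnegative terms after $nC$ in (14) sum to at most $\delta n$.

The left side of (11) equals $\Theta$ plus the divergences of the individual coordinates. The divergence of a bit with mean $\xi$ from a bit with mean $\pm r$ is at most the $\chi^2$-divergence $(\xi\mp r)^2/(1-r^2)$. So (13) gives (11).

The sum in (12) equals $\sum_kP_{w_k}(X)P_{w_k}(Y)$ divided by $P_U(X)P_U(Y)$. By nonnegativity of divergence, the expected logarithm of the numerator is at most $m\ln2-H(X,Y)$. By (11), that of the denominator is at least $-H(X,Y|V)-K\delta n$. Now (14) gives (12). ∎

### B. Changing the law of the actions

We will need to replace actions by others whose conditional law is close in divergence. A general continuity bound would lose order $\sqrt\delta\,n$, which is too much. The next lemma has a loss linear in the divergence, at the price of a quadratic penalty inside the sum.

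**Lemma 6 (Change of law).** For finitely many $b_k\in\mathbb R$ and $t_k\in\mathbb R^N$, let
$$\Phi_\mu(x)=\ln\sum_k\exp\big\{b_k+\langle t_k,x\rangle-\mu\|t_k\|^2\big\}.$$
Let $\nu$ be a product law on $\{\pm1\}^N$, and let $\nu_1,\nu_2$ be any laws on this set. For every $\mu>0$,
$$\mathbb E_{\nu_1}\Phi_\mu\le\mathbb E_{\nu_2}\Phi_0+\frac4\mu\big[\mathbb D(\nu_1\|\nu)+\mathbb D(\nu_2\|\nu)\big].$$

*Proof.* For convex $f:\mathbb R^N\to\mathbb R$, put $f^*(x)=\inf_y\{f(x+y)+\|y\|^2/16\}$. Maurey's theorem [11, Thm. 3], scaled to coordinates of diameter 2, states that $\mathbb E_\nu e^{f^*}\,\mathbb E_\nu e^{-f}\le1$. Applying (9) to each factor gives
$$\mathbb E_{\nu_1}f^*-\mathbb E_{\nu_2}f\le\mathbb D(\nu_1\|\nu)+\mathbb D(\nu_2\|\nu).$$
Take $f=\frac\mu4\Phi_0$. For every $k$ and $y$ we have $\frac\mu4\langle t_k,y\rangle+\frac1{16}\|y\|^2\ge-\frac{\mu^2}4\|t_k\|^2$. Hence $f^*\ge\frac\mu4\Phi_\mu$. ∎

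### C. Necessary ratios

**Theorem 2.**

i) Let $W$ be any binary-input channel, and let $\epsilon=1-\|W(\cdot|0)-W(\cdot|1)\|_{TV}$. If $0<\epsilon\le1/2$, then
$$\Delta(W)\ge\frac{c\,\epsilon^2}{\ln(1/\epsilon)} .$$

ii) For every $p_o\in(0,1/2)$,
$$\Delta(\mathrm{BSC}(p_o))\ge c\,h(p_o).$$

*Proof of i).* The channel $W$ is a degraded version of BEC$(\epsilon)$, so we may assume $W=\mathrm{BEC}(\epsilon)$. The idea is that $X$ can be replaced by a second copy of $Y$, and two receivers jointly miss a fraction $\epsilon^2$ of the input.

Apply Lemma 5 with $V=A$ to obtain $U=u(A)$. Let $(B',Y')$ be a conditionally independent copy of $(B,Y)$ given $A$. Let $\bar B$ be $A$ with only those positions erased that are erased in both $B$ and $B'$. Then $\bar B$ is an output of BEC$(\epsilon^2)$, and $A-\bar B-(Y,Y')$ is a Markov chain.

Put $t_k=\theta(u(k)-U)$ for $k\in\{0,1\}^m$. Conditionally on $(A,Y)$, apply Lemma 6 with $b_k=\langle t_k,Y\rangle$, $\nu=P_U$, $\nu_1=P_{Y|A}$ and $\nu_2=P_{X|A}$. By (11) and (12), for $0<\mu\le1$,
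$$\mathbb E\ln\sum_k\exp\big\{\langle t_k,Y+Y'\rangle-\mu\|t_k\|^2\big\}\le K\delta n/\mu .$$
Bound the left side from below by (9) with $\varrho=P_{A|\bar B}$. By the Markov chain, the linear term has mean zero. With $\Gamma=\sum_i\mathbb E\operatorname{Var}(U_i|\bar B)$, we obtain
$$H(A|\bar B)-2\mu\theta^2\Gamma\le K\delta n/\mu. \tag{15}$$

Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality therefore gives
$$\frac{r^2\Gamma}2\le\frac12\sum_i\mathbb E\big(\mathbb E[Y_i|\bar B]-rU_i\big)^2\le\mathbb E\,\mathbb D(P_{Y|\bar B}\|P_U).$$
The right side equals $I(Y;\bar B|A)+\mathbb E\,\mathbb D(P_{Y|A}\|P_U)$, which is at most $mh(\epsilon^2)+K\delta n$.

By (10), $H(A|\bar B)\ge m\epsilon^2\ln2-\delta n$. Substituting both estimates into (15) yields
$$m\epsilon^2\ln2\le K\mu m\epsilon^2\ln(1/\epsilon)+K\delta n/\mu .$$
Choose $\mu=c/\ln(1/\epsilon)$ with $c$ small, and use $m\ge\lambda_0n/2$. ∎

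*Proof of ii).* Now $B$ also lies in $\{0,1\}^m$. Lemma 5 therefore applies to both $V=A$ and $V=B$, giving $U=u(A)$ and $U'=u'(B)$. Let $\Gamma$ be the expected Hamming distance between $U$ and $U'$, and put $t_k=\theta(u'(k)-U)$. Note that $\mathbb E\|t_B\|^2=4\theta^2\Gamma$. We bound $\Gamma$ from below in Step 1 and from above in Steps 2–4.

*Step 1.* By (10), $H(A|B)=H(A)+mh(p_o)-H(B)\ge mh(p_o)-\delta n$. Also $H(A|B,X)=H(A|B,X,Y)\le\delta n$. Each position where $U$ and $U'$ differ changes $\ln(P_U/P_{U'})$ by at most $2\theta$. So
$$I(A;X|B)\le\mathbb E\,\mathbb D(P_{X|A}\|P_{U'})\le K\delta n+2\theta\Gamma .$$
These three estimates give
$$mh(p_o)\le K\delta n+2\theta\Gamma. \tag{16}$$

*Step 2.* Given $(A,B)$, draw $\hat Y\sim P_{U'}$, and put $J=\mathbb E\,\mathbb D(P_{\hat Y|A}\|P_U)$. Define $\Phi_\mu$ using the vectors $t_k$ and $b_k=\ln W^m(k|A)$. Then $\Phi_0=\ln(P_{\hat Y|A}/P_U)$, so
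$$\mathbb E\Phi_0(\hat Y)=J,\qquad\mathbb E\Phi_0(Y)\le\mathbb E\,\mathbb D(P_{Y|A}\|P_U)\le K\delta n .$$
Conditionally on $(A,B)$, apply Lemma 6 with $\nu=\nu_1=P_{U'}$ and $\nu_2=P_{Y|B}$. By (11) for $V=B$, we get $\mathbb E\Phi_\mu(\hat Y)\le K\delta n/\mu$ for $0<\mu\le1$.

On the other hand, $\Phi_\mu(\hat Y)-\Phi_0(\hat Y)=\ln\mathbb E[e^{-\mu\|t_B\|^2}\,|\,A,\hat Y]$. By Jensen's inequality,
$$J\le4\theta^2\mu\Gamma+K\delta n/\mu. \tag{17}$$

*Step 3.* We now construct a pair of words that is as close to $P_U\otimes P_U$ as $\hat Y$ is to $P_U$, but that favors $U'$ over $U$. Let $L_0$ and $L_1$ be the laws on $\{\pm1\}$ with means $r$ and $-r$. With $\sigma=2a^3r^2$, define
$$M_0=L_0\otimes L_0,\qquad M_1=\frac{1-\sigma}2\,(L_0\otimes L_1+L_1\otimes L_0)+\sigma\,\mathbb 1_{(-1,-1)},$$
where $\mathbb 1_{(-1,-1)}$ is a point mass. For $\omega\in[0,1]$, let $L_\omega=(1-\omega)L_0+\omega L_1$, and define $M_\omega$ in the same way.

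Let $\mathsf K$ be the kernel that pairs its input with an independent symbol of law $L_0$, in random order. Then
$$M_\omega=(1-\sigma)\,\mathsf KL_\omega+\sigma\big[(1-\omega)M_0+\omega\mathbb 1_{(-1,-1)}\big].$$
The two rows of $\mathsf K$ have common mass $a$, so by convexity $\mathsf K$ contracts divergence by a factor $1-a$. Using convexity again, and the $\chi^2$ bound for the last bracket, we get
$$\mathbb D(M_\omega\|M_0)\le(1-a)\,\mathbb D(L_\omega\|L_0)+\sigma\omega^2/a^2\le\mathbb D(L_\omega\|L_0). \tag{18}$$
The last step uses Pinsker's inequality $\mathbb D(L_\omega\|L_0)\ge2r^2\omega^2$.

Let $T_i=\mathbb 1[U_i\ne U'_i]$. Given $(A,B)$, the symbols $U_i\hat Y_i$ are independent with laws $L_{T_i}$. Given $(A,B)$, draw the pairs $(U_iX^*_i,U_iY^*_i)$ independently with laws $M_{T_i}$.

Fix $A$, and replace the $L$-outputs by the $M$-outputs one coordinate at a time. Given the outputs at all other coordinates, coordinate $i$ has law $L_\omega$ before its replacement and $M_\omega$ after it, with the same $\omega$. By (18) and the chain rule, the divergence from the corresponding product law does not increase. Therefore
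$$\mathbb E\,\mathbb D(P_{X^*Y^*|A}\|P_U\otimes P_U)\le J. \tag{19}$$

*Step 4.* Conditionally on $A$, apply Lemma 6 on $\{\pm1\}^{2n}$. Use $b_k=0$, the vectors $(t_k,t_k)$, and the parameter $\mu'=\sigma/(4\theta)$. Take $\nu=P_U\otimes P_U$, $\nu_1=P_{X^*Y^*|A}$ and $\nu_2=P_{XY|A}$. By (11), (12) and (19),
$$\mathbb E\Phi_{\mu'}(X^*,Y^*)\le K(J+\delta n).$$
Keep only the term $k=B$ on the left. The sum of the two symbols has mean $-2\sigma$ under $M_1$, so the left side is at least $(4\sigma\theta-8\theta^2\mu')\Gamma=2\sigma\theta\Gamma$. Thus $\Gamma\le K(J+\delta n)$.

Inserting (17) with a sufficiently small constant $\mu$ gives $\Gamma\le K\delta n$. Now (16) yields $\delta\ge c\,h(p_o)$. ∎

## VI. Examples

### A. Binary erasure channel

Here $\Pi=1/2$ with probability $\epsilon$, and $\Pi=0$ otherwise. By (3), $\mathbb P[\Pi_d=1/2]\ge z^{d/2}/(2\sqrt d)$. Take the largest even $d$ for which this lower bound is at least $\epsilon$. Then $\mathrm{def}_d(W)=0$, $d\le K\ln(1/\epsilon)$ and $z^d\le Kd\epsilon^2$. For small $\epsilon$, Theorems 1 and 2 give
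$$\frac{c\,\epsilon^2}{\ln(1/\epsilon)}\le\Delta(\mathrm{BEC}(\epsilon))\le K\epsilon^2\ln^5(1/\epsilon).$$
By contrast, $\Delta_{\rm sep}=\lambda_0\epsilon/(1-\epsilon)$.

### B. Binary-input Gaussian channel

Let the output be $\pm\sqrt s$ plus standard normal noise, with $s$ large. The log-likelihood ratio in favor of the true input is $\Lambda\sim\mathcal N(2s,4s)$, and $\Pi=1/(1+e^{|\Lambda|})$. Let $d$ be the largest even integer with $z^d\ge s^4e^{-s}$, so that $s/d\to\beta$ as $s\to\infty$. We claim that
$$\mathbb P[|\Lambda|<y]\le\mathbb P[4\theta\ell(R)<y],\qquad0<y\le s. \tag{20}$$

The left side is at most $\exp(-s/2+y/2-y^2/(8s))$. For the right side, let $x$ be the largest integer strictly below $y/(4\theta)$. Put $\phi(t)=\ln2-h(\frac{1-t}2)$. By (3), the right side is at least
$$\frac{e^{-2\theta}}{d+1}\,z^{d/2}\exp\big(y/2-d\,\phi(2x/d)\big).$$

For large $s$, the factor in front of the exponential is at least $e^{-s/2}$. Also $2x/d\le ry/(\alpha d)\le r$. The function $\phi(t)/t^2$ is increasing on $(0,1]$, and $\phi(r)=(\alpha-\beta)/2$. Hence
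$$d\,\phi(2x/d)\le\frac{(\alpha-\beta)y^2}{2\alpha^2d}\le\frac{y^2}{8s}$$
for large $s$, because $\alpha^2-4\beta(\alpha-\beta)=(2\beta-\alpha)^2>0$. This proves (20).

By (20), the integrand defining $\mathrm{def}_d(W)$ vanishes for $t\ge e^{-s}$. So $\mathrm{def}_d(W)\le e^{-s}\le z^d$. The overlap $\epsilon$ in Theorem 2 is of order $s^{-1/2}e^{-s/2}$. We conclude that
$$c\,s^{-2}e^{-s}\le\Delta(W)\le Ks^8e^{-s}.$$

Since $\epsilon\ln2\le\ln2-\mathsf C_W\le h(\epsilon/2)$, equation (1) gives $\Delta_{\rm sep}=e^{-s/2+o(s)}$. To reach a given small excess, the best scheme thus needs asymptotically half the signal-to-noise ratio that separation needs. By Theorem 2 ii), this gain disappears if Node $Y$ keeps only the signs of its channel outputs.

### C. Binary symmetric channel

For the source and channel of the example in [1], equation (1) and Theorems 1 and 2 give
$$0<\liminf_{p_o\to0}\frac{\Delta}{\Delta_{\rm sep}}\le\limsup_{p_o\to0}\frac{\Delta}{\Delta_{\rm sep}}\le\gamma=\frac{r\ln\frac{1+r}{1-r}}{\ln\frac1{2p}}-1<1 .$$
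The constant $\gamma$ is about $0.93$ at the value $p=0.4$ used in [1]. It is about $0.60$ at $p=0.1$ and $0.34$ at $p=0.01$, and it tends to zero with $p$. For each fixed target, separation is therefore suboptimal in the leading term of the excess but has the right order. Whether $\gamma$ is the optimal constant remains open.

### D. Comparison with the known inner bounds

Without common randomness, the inner bounds of [1], [2], [6] require an auxiliary variable $T$ with joint law $P_{TA}P_{X|TA}P_{B|A}P_{Y|TB}$ and with $I(X,Y;T)\le I(B;T)$. Apply them to $Q^{\otimes n}$ and $m$ uses of BEC$(\epsilon)$, with $n$ and $m$ fixed. Even if any difference between the two informations is exchanged for channel uses at capacity, the resulting ratio is
$$\lambda'=\frac mn+\frac{I(X,Y;T)-I(B;T)}{n\,\mathsf C_W}.$$
We show that $\lambda'\ge C/\mathsf C_W-o(\epsilon)$ as $\epsilon\to0$.

Shearer's inequality gives $m\mathsf C_W-I(B;T)\ge I(A;B|T)\ge(1-\epsilon)H(A|T)$. Therefore
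$$n(\lambda'\mathsf C_W-C)\ge\big[I(X,Y;A,T)-nC\big]+H(A|X,Y,T)-\epsilon H(A|T). \tag{21}$$
The first two terms on the right are nonnegative. If the left side is negative, both are $O(\epsilon)$.

Identity (14) holds here with $V=(A,T)$ and no error term. So the law of $(X,Y)$ given $(A,T)$ is on average within $o(1)$, in total variation, of a law whose masses are all at least $a^{2n}$. Since $H(A|X,Y,T)\to0$, some function of $(X,Y,T)$ recovers $A$ with error $o(1)$, and it also does so under that nearby law. Evaluating this function at a fixed $(x,y)$ recovers $A$ from $T$ alone with error $o(1)$.

Fano's inequality now gives $H(A|T)=o(1)$, so the right side of (21) is at least $-o(\epsilon)$. At any fixed super-letter size, these inner bounds therefore have excess at least $(\lambda_0-o(1))\epsilon$, while the optimal excess is $\epsilon^{2+o(1)}$.
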